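# Minimax Optimal Distributed Sequential Detection under an Entropy Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

***Ganguly, Sahasranand and Sharma proposed a random walk for testing a known distribution $P_0$ against all $P$ with $D(P\|P_0)\ge\lambda$ and $H(P)\ge H(P_0)$. We determine how many samples this problem needs. For every $P_0$ on a finite alphabet and every small error probability, we find the least detectable $\lambda$ up to universal constants. It is attained by the better of two tests, a random walk and a test that uses repeated letters. For bounded densities we find the minimax delay at low SNR with its exact constant. This depends on $P_0$ only through its varentropy and an integrability index of its reciprocal density. When the index is zero, as for Gaussian noise, no test works uniformly over the class. For such noise we solve the problem with a total variation separation and a power limit. In both continuous problems, binary signalling over a noisy multiple access channel matches the best centralised test. The result extends to an uncertain null distribution.***

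Key words: Sequential detection, Distributed detection, Minimax optimality, Varentropy.

## I. Introduction

A Cognitive Radio (CR) must decide quickly, and at low SNR, whether a primary user occupies a band [3]. It may know the law of its own receiver noise, but it seldom knows the law of the primary's signal. One fact holds for every signal that is independent of the noise: adding it cannot lower the entropy.

Sequential tests shorten the sensing time [4], and so does cooperation between nodes. For known distributions and perfect links to a fusion centre (FC), asymptotically optimal decentralised tests are given in [5], [6]. Noisy links are treated in [7].

For an unknown alternative, Sreedharan and Sharma [2] replace its likelihood by a universal source code. Ganguly, Sahasranand and Sharma [1] introduced the class

$$\mathcal C_\lambda=\{P:\ D(P\|P_0)\ge\lambda,\ H(P)\ge H(P_0)\}.$$

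They observed that for this class one can simply add up $-\log P_0(X_k)$, and their test beat that of [2] in simulations. Their bounds concern one alternative at a time and come with no converse. This leaves three questions. Can the whole class be detected? How many samples does this take? When does it pay to learn the alternative from the data?

The closest results are in distribution testing. Tests that are optimal for each null are known under total variation separation, without an entropy constraint [8], [9], [10]. Under divergence separation the worst case over nulls is impossible [11]. Canonne and Wimmer [12] showed that order $\log^2K$ samples suffice on $K$ letters if the alternative is a permutation of the null, a much stronger assumption than ours. References [13], [14] detect a gap between two entropies, whereas members of $\mathcal C_\lambda$ may have no such gap. The observation of [1] also appears in the verification of quantum samplers [15].

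This paper answers the three questions.

- On a finite alphabet, the least detectable $\lambda$ is of the order of $\min(\Gamma,\Lambda)$ (Theorem 3.3). Here $\Gamma$ is the value of a convex program and is attained by a random walk. The explicit quantity $\Lambda$ is the answer without the entropy constraint. The implied constants are universal.
- For a bounded density $p_0$, $L$ nodes and error probability $\delta$, the minimax delay as $\lambda\to0$ is asymptotic to
$$\frac{2V}{L\,\omega^2\lambda^2}\,(1-2\delta)\log\frac{1-\delta}{\delta}$$
(Theorem 5.3). Here $V$ is the variance of $\log p_0(X)$, and $\omega\in[0,1]$ measures the integrability of $1/p_0$. This delay is attained over a noisy multiple access channel (MAC). If $\omega=0$, no test works (Theorem 5.2).

We use Le Cam–Birgé tests [16], [17], a Hellinger modulus as in [18], random perturbations as in [19], and rare outliers as in [20]. Our signalling is delta modulation, a relative of the level-triggered sampling in [6], [7].

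Section II gives the model and the algorithm. Section III solves the finite alphabet problem for one node. Section IV analyses the decentralised algorithm, and Section V proves that it is optimal. Section VI gives examples, Section VII treats an uncertain null, and Section VIII concludes.

## II. System Model

Node $l\in\{1,\dots,L\}$ observes an i.i.d. sequence $X_{k,l}$, independently of the other nodes. Under $H_0$ every node has law $P_0$. Under $H_1$ each node has its own unknown law from the alternative class.

A test consists of a stopping time $N$ and a decision, and may be randomized. We write $P_{FA}$ and $E_0[N]$ for its error probability and mean delay under $H_0$. We write $P_{MD}$ and $E_1[N]$ for the **suprema** of these quantities over $H_1$. The test is *$\delta$-correct* if $P_{FA},P_{MD}\le\delta$. Logarithms are natural.

Let $p_0$ be the mass function or density of $P_0$. Put $\imath(x)=-\log p_0(x)-H(P_0)$, and let $V=E_0[\imath^2]$ be the varentropy. The identity behind [1] is

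$$E_P[\imath]=D(P\|P_0)+H(P)-H(P_0).\tag{1}$$

In the continuous problem, all laws have densities on a Borel set $\mathcal X\subseteq\mathbb R^d$, the density $p_0$ is bounded, and $0<V<\infty$. Define

$$a^*=\sup\Big(\{0\}\cup\Big\{a>0:\int_{\mathcal X}p_0^{-a}<\infty\Big\}\Big),\qquad \omega=\frac{a^*}{1+a^*},$$

with $\omega=1$ if $a^*=\infty$. Since $p_0$ is bounded, $\omega>0$ implies that $\mathcal X$ has finite volume. For a power limit $\sigma^2>E_0|X|^2$ we also consider the class

$$\mathcal T_\epsilon=\{P:\ \mathrm{TV}(P,P_0)\ge\epsilon,\ H(P)\ge H(P_0),\ E_P|X|^2\le\sigma^2\},$$

where TV is half the $L^1$ distance. The *gap* is $g=\omega\lambda$ for $\mathcal C_\lambda$ and $g=2\epsilon^2$ for $\mathcal T_\epsilon$.

The nodes transmit $Y_{k,l}\in\{-b,b\}$ and receive no feedback before the test stops. The FC noise $Z_k$ is i.i.d., independent of the observations, with mean zero and finite fourth moment.

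For small $g>0$, the algorithm uses a parameter $\beta>0$ and the score

$$\xi(x)=\min\{-\log p_0(x),\ \log^2(1/g)\}-H(P_0)-g/2.\tag{2}$$

All statistics start at zero.

(i) Node $l$ updates $W_{k,l}=W_{k-1,l}+\xi(X_{k,l})$.

(ii) It sends $Y_{k,l}=b$ if $W_{k,l}\ge\widehat W_{k-1,l}$, and $Y_{k,l}=-b$ otherwise.

(iii) It updates $\widehat W_{k,l}=\widehat W_{k-1,l}+\sqrt g\,Y_{k,l}/b$.

(iv) The FC receives $Y_k=\sum_lY_{k,l}+Z_k$ and updates $F_k=F_{k-1}+\sqrt g\,Y_k/b$.

(v) The FC stops when $|F_k|\ge V\beta/g$. It decides $H_1$ if $F_k>0$ and $H_0$ otherwise.

Compared with [1], the score is clipped, its offset is $g/2$, and the local threshold moves.

## III. Performance Analysis for a Single Node

In this section $P_0=p$, where $p_1\ge\dots\ge p_K>0$ and $K\ge2$. If some letter had mass zero, then $p$ would be a limit of members of $\mathcal C_\lambda$ and no test would work.

Fix $0<\delta\le1/100$, put $u=\log(1/\delta)$, and take an integer $n\ge u$. Set $t=u/n$, so that $1/n\le t\le1$. Let $\lambda^*$ be the infimum of those $\lambda>0$ for which some $\delta$-correct test against $\mathcal C_\lambda$ has $E_0[N]\le n$. The letters $c,C$ denote positive universal constants, which may change from line to line.

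Write $\langle q,\phi\rangle=\sum q_i\phi_i$ and $h^2(p,q)=\sum(\sqrt{p_i}-\sqrt{q_i})^2$. Let $\mathcal E=\{q:H(q)\ge H(p)\}$, which is convex. Define

$$\Gamma=\Gamma(t)=\max\{\langle q,\imath\rangle:\ q\in\mathcal E,\ h^2(p,q)\le t\}.$$

This is concave in $t$, with $\Gamma(0)=0$. Expanding $q_i$ in powers of $\sqrt{q_i}-\sqrt{p_i}$ and using Cauchy–Schwarz gives

$$\Gamma\le2\sqrt{Vt}+t\,\imath_K.\tag{3}$$

Next let

$$R(x)=\sum_ip_i\log\Big(1+\frac{x}{np_i}\Big),\qquad \theta=\max\{x\in(0,1]:\ xR(x)\le t\},$$

$$\ell=\log(2+t/p_K),\qquad \Lambda=t\ell+t/\theta .$$

**Lemma 3.1** ([16], [17]). Let $\mathcal K$ be a closed convex set with $h^2(p,q)\ge4t$ for all $q\in\mathcal K$. Then a test based on the sign of a sum $\sum_{k\le n}\phi(X_k)$ separates $p$ from $\mathcal K$ with both errors at most $\delta^2$.

**Proof**: Let $q^*$ maximize $\sum\sqrt{p_iq_i}$ over $\mathcal K$. The maximum $\rho$ is at most $1-2t$. Take $\phi=\frac12\log(q^*/p)$. Then $E_pe^\phi=\rho$, and the first-order condition at $q^*$ gives $E_qe^{-\phi}\le\rho$ on $\mathcal K$. Markov's inequality bounds both errors by $\rho^n\le\delta^2$. ∎

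**Lemma 3.2.** Let $t\le1/4$, $\mu_i=np_i/8$ and $\nu_i=nq_i/8$. Suppose that $M_i\ge1$ satisfy $\sum_i(\mu_i/M_i)^2\le u$, and put

$$\psi_i=\frac{(\nu_i-\mu_i)^2}{M_i+\mu_i+\nu_i}.$$

For a universal constant $C_1$, some test with $n$ samples separates $p$ from $\{q:\sum\psi_i\ge C_1u\}$ with both errors at most $2\delta^2$.

**Proof**: Take two independent batches, each of Poisson size with mean $n/8$. They need more than $n$ samples with probability at most $e^{-n/2}\le\delta^2$. Their letter counts $S_i,S_i'$ are independent Poisson$(\nu_i)$ variables.

Fix a letter and drop its index. Put $m(\nu)=E\sqrt{M+S}$ and

$$T=\big(\sqrt{M+S}-m(\mu)\big)\big(\sqrt{M+S'}-m(\mu)\big).$$

By Jensen's inequality,

$$m'(\nu)=E\big[\sqrt{M+S+1}-\sqrt{M+S}\big]\ge\frac1{2\sqrt{M+\nu+1}}.$$

Hence $\Delta=m(\nu)-m(\mu)$ satisfies $\Delta^2\ge\psi/8$.

Let $U=\sqrt{M+S}-m(\nu)$, define $U'$ likewise, and put $v(\nu)=\nu/(M+\nu)$. We claim that

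$$E\big[U^2e^{U^2/8}\big]\le Cv(\nu).\tag{4}$$

Let $Z=|\sqrt S-\sqrt\nu|$. The Poisson Chernoff bound gives $P(Z\ge x)\le2e^{-x^2}$. Therefore $E[(S-\nu)^2e^{Z^2/4}]\le C\nu$, by Cauchy–Schwarz if $\nu\ge1$ and by direct summation if $\nu<1$. The variable $\tilde U=\sqrt{M+S}-\sqrt{M+\nu}$ satisfies $|\tilde U|\le Z$ and $\tilde U^2\le(S-\nu)^2/(M+\nu)$. Since $U=\tilde U-E\tilde U$, we have $U^2\le2\tilde U^2+2v(\nu)$, and (4) follows.

As $U$ is centred, (4) gives $Ee^{yU}\le e^{Cy^2}$ for all $y$. For $|y|\le1/4$ it also gives

$$Ee^{yUU'}\le1+y^2E\big[U^2U'^2e^{(U^2+U'^2)/8}\big]\le1+Cy^2v(\nu)^2.$$

Now $T=\Delta^2+\Delta(U+U')+UU'$. By Cauchy–Schwarz, for $|z|\le1/8$,

$$\log Ee^{zT}\le z\Delta^2+Cz^2\big(\Delta^2+v(\nu)^2\big).$$

Also $(v(\nu)-v(\mu))^2\le\psi$, so $v(\nu)^2\le2(\mu/M)^2+16\Delta^2$. Summing over the letters, for a small universal $z>0$ we get

$$\log E_pe^{z\sum T_i}\le u,\qquad \log E_qe^{-z\sum T_i}\le u-\frac z{16}\sum\psi_i .$$

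Reject $p$ when $z\sum T_i>3u$. With $C_1=96/z$, Markov's inequality completes the proof. ∎

**Theorem 3.3.** For all $p$, $n$ and $\delta$ as above,

$$c\,\min(\Gamma,\Lambda)\ \le\ \lambda^*\ \le\ C\,\min(\Gamma,\Lambda).$$

The upper bound is attained with at most $n$ samples. If the entropy constraint is dropped from $\mathcal C_\lambda$, the same bounds hold with $\Lambda$ in place of $\min(\Gamma,\Lambda)$.

**Proof of the upper bound**: By (1), $\mathcal C_\lambda$ lies in the convex set $\{q\in\mathcal E:\langle q,\imath\rangle\ge\lambda\}$. Since $\Gamma(4t)\le4\Gamma(t)$, Lemma 3.1 applies to this set when $\lambda>4\Gamma$. Thus $\lambda^*\le4\Gamma$.

We now prove $\lambda^*\le C\Lambda$ without using the entropy constraint. If $t>1/4$, every $q$ has $D(q\|p)\le\log(1/p_K)\le12t\ell$, and there is nothing to prove. Otherwise put

$$\theta'=\theta/8,\qquad M_i=1+\mu_i/\theta',\qquad \ell_i=\log(1+\theta'/\mu_i)\le\ell .$$

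Then $\sum p_i\ell_i=R(\theta)\le t/\theta$ and $(\mu_i/M_i)^2\le\theta'\mu_i\ell_i$. So Lemma 3.2 applies. Moreover $\sum q_i\ell_i\le2R(\theta)+2\ell h^2(p,q)$. So Lemma 3.1 applies to the set $\{q:\sum q_i\ell_i\ge2R(\theta)+8t\ell\}$.

Reject $p$ if either test does. The combined test is $\delta$-correct against every $q$ except those with

$$\sum\psi_i<C_1u\quad\text{and}\quad\sum q_i\ell_i<2R(\theta)+8t\ell.\tag{5}$$

For such a $q$, write $nD(q\|p)/8=\sum f_i$, where $f_i=\nu_i\log(\nu_i/\mu_i)-\nu_i+\mu_i$. There are three kinds of letters.

- If $\nu_i>2M_i$, then $\psi_i\ge\nu_i/8$. These $\nu_i$ sum to at most $8C_1u$, so their $f_i$ sum to at most $Cu\ell$.
- If $\nu_i\le2M_i$ and $\mu_i\ge\theta'$, then $f_i\le(\nu_i-\mu_i)^2/\mu_i\le8\psi_i/\theta'$.
- If $\nu_i\le2M_i$ and $\mu_i<\theta'$, apply $\log x\le x-1$ to $x=\nu_i/(\mu_i+\theta')$. This gives
$$f_i\le\nu_i\ell_i+\frac{(\nu_i-\mu_i)^2}{\mu_i+\theta'}+\mu_i\le(\nu_i+2\mu_i)\ell_i+\frac{4\psi_i}{\theta'}.$$

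Adding these bounds and using (5) gives $D(q\|p)\le C\Lambda$.

**Proof of the lower bound**: Take a $\delta$-correct test against $\mathcal C_\lambda$ with $E_0[N]\le n$. Let $\mathcal A$ be the event that it decides $H_0$ by time $4n$. Then $p^{4n}(\mathcal A)\ge0.74$.

We use two tools. First, data processing and $u\ge\log100$ show that, for any law $Q$, event $\mathcal A'$ and $x\ge0$,

$$p^{4n}(\mathcal A')\ge\tfrac12\ \text{ and }\ Q(\mathcal A')\le2\delta e^x\quad\Longrightarrow\quad D(p^{4n}\|Q)\ge\frac u4-\frac x2.\tag{6}$$

We combine this with the bound $D(p\|q)\le\sum(p_i-q_i)^2/q_i\le9h^2(p,q)$, valid when $q\ge p/4$.

Second, let $\Phi(v)=\sum|v_i|\log(1+|v_i|/p_i)$. Termwise comparison gives

$$\begin{gathered}c\,\Phi(q-p)\le D(q\|p)\le C\,\Phi(q-p),\\ \Phi(av)\le\max(1,a^2)\,\Phi(v),\qquad \Phi(v+v')\le4\Phi(v)+4\Phi(v').\end{gathered}\tag{7}$$

*Step 1: $\lambda\ge c\min(\Gamma,t\ell)$.* Let $\mathcal B=\{q\in\mathcal E:h^2(p,q)\le t\}$. For $q\in\mathcal B$, the law $q'=p+(q-p)/200$ lies in $\mathcal E$ and has $4nD(p\|q')\le0.18u$. By (6), $q'\notin\mathcal C_\lambda$. So $D(q'\|p)<\lambda$, and (7) gives

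$$D(q\|p)\le C\lambda\quad\text{for all }q\in\mathcal B.\tag{8}$$

Let $q^*\in\mathcal B$ attain $\Gamma$. If $D(q^*\|p)\ge\Gamma/2$, we are done. Otherwise $H(q^*)\ge H(p)+\Gamma/2$, by (1).

Let $e_K$ be the point mass at $K$. Since $p_K\le1/2$, some $y=(1-x)p+xe_K$ has $h^2(p,y)=t/2$. It satisfies $D(y\|p)\ge t/2$ and $y_K-p_K\ge t/4$. Hence $D(y\|p)\ge ct\ell$, by (7). Decrease $x$ until $D(y\|p)=\min(\Gamma/2,ct\ell)$.

Since $\imath_K\ge0$, (1) gives $H(y)\ge H(p)-\Gamma/2$. Therefore $\bar q=(y+q^*)/2$ lies in $\mathcal B$. As $y-p=2(\bar q-p)-(q^*-p)$, (7) and (8) give $D(y\|p)\le C\lambda$. This proves Step 1.

*Step 2: a prior.* Put $\Lambda_0=\min(\Gamma,t/\theta)$. We will fix a small universal $\eta\le1/2$, and then a large universal $C_0\ge8$. The constants $c,C$ in Steps 2–4 depend on neither.

If $\Lambda_0<C_0t\ell$, Step 1 proves the theorem. So assume $\Lambda_0\ge C_0t\ell$. Then $\theta\le2/C_0$, and hence $R(\theta)=t/\theta$. It remains to bound $\lambda$ below by a universal multiple of $\Lambda_0$.

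Let $G=\sqrt{Vt}+t\imath_K$. By (3), $G\ge\Gamma/2\ge t\ell$. We have $t|\imath_i|\le G$ for every $i$. Indeed, $\imath_i\le\imath_K$ always. If $p_i\ge t$, then $\imath_i^2\le V/t$. If $p_i<t$, then $\imath_i\ge\log(p_K/t)\ge-\ell$.

Define $r_i=p_i(1+\eta t\imath_i/G)$. Then $p/2\le r\le3p/2$ and $\sum(r_i-p_i)^2/p_i\le\eta^2t$. Choose $\vartheta\in(0,\theta)$ with $R(\vartheta)=\eta^2\Lambda_0$, and put $A=n/\vartheta\ge4n$.

Let $\pi$ be the Dirichlet law with parameter vector $Ar$, and let $Q=\int w^{4n}\,d\pi(w)$. With each $w$ we associate the candidate alternative

$$q(w)=(1-\eta t)w+\eta te_K.$$

*Step 3: $Q$ is close to $p^{4n}$.* Let $S^{(j)}$ be the vector of letter counts after $j<4n$ samples. Under $Q$, the next letter has law $\hat p=(Ar+S^{(j)})/(A+j)\ge p/4$. When the samples come from $p$, the mean $\bar p$ of $\hat p$ lies on the segment from $p$ to $r$. So $h^2(p,\bar p)\le\eta^2t$. Also

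$$E\big(\sqrt{\hat p_i}-\sqrt{\bar p_i}\big)^2\le\min\Big\{\frac{\operatorname{Var}\hat p_i}{\bar p_i},\ E|\hat p_i-\bar p_i|\Big\}\le8\vartheta\min(1/A,\,p_i).$$

The sum over $i$ is at most $16\vartheta R(\vartheta)\le16\eta^2t$. Thus $ED(p\|\hat p)\le C\eta^2t$, and the chain rule gives

$$D(p^{4n}\|Q)\le C\eta^2u.\tag{9}$$

*Step 4: the posterior produces alternatives.* A bound on the prior would have to hold outside an event of probability about $\delta$. Working with the posterior requires only a constant probability.

Draw $4n$ samples from $p$. Then draw $w$ from the posterior of $\pi$, which is Dirichlet with parameter $Ar+S^{(4n)}$. Put $A'=A+4n\le2A$ and $\bar w=Ew=(Ar+4np)/A'$. The Dirichlet and multinomial variance formulas give, for every $\phi$,

$$\operatorname{Var}\langle w,\phi\rangle\le\frac3A\sum p_i\phi_i^2.\tag{10}$$

Call an event *likely* if its probability is at least $1-C/(\eta^2C_0)$.

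(a) We have $E\langle q(w),\imath\rangle\ge\eta\big(Vt/(4G)+t\imath_K\big)\ge\eta G/4$. By (10), the variance is at most $3\vartheta G^2$. So it is likely that $\langle q(w),\imath\rangle\ge\eta G/8\ge\eta\Lambda_0/16$.

(b) Jensen's inequality, under the law of $w_i$ reweighted by $w_i/\bar w_i$, gives

$$ED(w\|p)\le D(\bar w\|p)+\sum_i\bar w_i\log\Big(1+\frac{\operatorname{Var}w_i}{\bar w_i^2}\Big)\le t+18R(\vartheta).$$

So $\Phi(w-p)\le C(t+\eta^2\Lambda_0)$ with probability at least $19/20$.

(c) Given the samples, write $w=\zeta/\zeta_+$, where $\zeta_+=\sum\zeta_i$. The $\zeta_i$ are independent gamma variables with shapes at least $Ap_i/2$.

A gamma variable of shape $\alpha$ falls in each of $[0,\alpha]$ and $[\alpha+\max(1,\sqrt\alpha),\infty)$ with probability at least $c\min(1,\alpha)$. This follows from its density as $\alpha\to0$, from the central limit theorem as $\alpha\to\infty$, and from continuity in between. Hence the events

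$$|\zeta_i-A'p_i|\ge\tfrac14\max(1,\sqrt{Ap_i})$$

are conditionally independent, with probabilities at least $c\min(1,Ap_i)$. On the $i$th event, the $i$th term of $\Phi(\zeta/A'-p)$ is at least $c\tau_i$, where

$$\tau_i=\frac1A\log\Big(2+\frac1{Ap_i}\Big)\le t\ell,\qquad \sum_i\min(1,Ap_i)\,\tau_i\ge\frac{R(\vartheta)}2.$$

The sum of $\tau_i$ over the events that occur has conditional mean at least $cR(\vartheta)$. Its conditional variance is at most $t\ell$ times that mean. By Chebyshev's inequality, it is likely that $\Phi(\zeta/A'-p)\ge c\eta^2\Lambda_0$.

Since $E(\zeta_+/A'-1)^2=1/A'\le\vartheta t$, it is also likely that $(\zeta_+/A'-1)^2\le t$. Now

$$\zeta/A'-p=(\zeta_+/A')(w-p)+(\zeta_+/A'-1)p.$$

By (7), it is therefore likely that $\Phi(w-p)\ge c\eta^2\Lambda_0-Ct$.

To pass from $w$ to $q(w)$, note that $q(w)-p=(1-\eta t)(w-p)+\eta t(e_K-p)$ and $\Phi(\eta t(e_K-p))\le3t\ell$. On the events in (b) and (c), (7) gives

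$$(c\eta^2-C/C_0)\Lambda_0\le D(q(w)\|p)\le C(\eta^2+1/C_0)\Lambda_0.$$

Choose $\eta$ small, and then $C_0$ large, so that:

- the right side above is at most $\eta\Lambda_0/16$;
- the left side is at least $c_1\Lambda_0$ for some $c_1>0$;
- the exceptional probabilities in (a)–(c) total at most $1/10$;
- the bound in (9) is less than $(1/4-4\eta)u$.

Then (a) and (1) show that $q(w)\in\mathcal C_{c_1\Lambda_0}$ with probability at least $9/10$. Call such a $w$ *good*.

*Step 5: conclusion.* Let $\mathcal A'$ be the part of $\mathcal A$ on which the good set has posterior probability at least $1/2$. By Markov's inequality, $p^{4n}(\mathcal A')\ge0.74-0.2>1/2$.

Suppose that $\lambda\le c_1\Lambda_0$. Since $q(w)\ge(1-\eta t)w$, every good $w$ satisfies $w^{4n}(\mathcal A)\le(1-\eta t)^{-4n}\delta\le\delta e^{8\eta u}$. By Bayes' formula,

$$\tfrac12Q(\mathcal A')\le\int_{\text{good}}w^{4n}(\mathcal A')\,d\pi(w)\le\delta e^{8\eta u}.$$

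Now (6) contradicts (9). Hence $\lambda>c_1\Lambda_0$, which with Step 1 proves the lower bound.

Without the entropy constraint, (8) holds on the whole Hellinger ball. Applying it to $y$, before $x$ is decreased, gives $\lambda\ge ct\ell$. Steps 2–5 then apply with $\Lambda_0=t/\theta$ and $r=p$, omitting $G$ and (a). ∎

Thus, when $\Gamma\le\Lambda$, no test improves on a random walk by more than a constant factor in $\lambda$. This includes all tests built from universal codes. When $\Lambda\le\Gamma$, the entropy constraint itself is worth only a constant factor.

## IV. Performance of the Decentralised Algorithm

We return to densities and let $g\to0$, with $L$, $b$, $\beta$ and the FC noise fixed. For a node with law $P$, put $m=E_P[\xi]$ under $H_1$ and $m=-E_P[\xi]$ under $H_0$.

**Lemma 4.1.** For $\mathcal C_\lambda$ with $\omega>0$, and for $\mathcal T_\epsilon$, the following hold uniformly over both hypotheses:

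$$\sup|\xi|=o(1/g),\qquad m\ge\big(\tfrac12-o(1)\big)g,\qquad |E_P[\xi^2]-V|\le o(1)\,\frac mg.\tag{11}$$

**Proof**: Let $B=\log^2(1/g)$. Since $p_0$ is bounded, $\sup|\xi|=O(B)$. Under $H_0$ we have $m\ge g/2$, and $E_0[\xi^2]\to V$ by dominated convergence.

Under $H_1$, put $\hat p=(1-g^2)p_0+g^2f$. For $\mathcal C_\lambda$, let $f$ be the uniform density on $\mathcal X$. For $\mathcal T_\epsilon$, let $f$ be the density proportional to $(1+|x|)^{-d-1}$. Pointwise,

$$-\log\hat p\le\min(-\log p_0,B)+2g^2+\Big(\log\frac1{g^2f}-B\Big)^+.$$

For $\mathcal C_\lambda$ the last term eventually vanishes. For $\mathcal T_\epsilon$ it is at most $(1+|x|)\,o(g)$, since $\log^+y\le y$. Taking expectations and using $H(P)\ge H(P_0)$ gives

$$m\ge D(P\|\hat p)-g/2-o(g).\tag{12}$$

We claim that $D(P\|\hat p)\ge(1-o(1))g$. For $\mathcal T_\epsilon$, Pinsker's inequality gives $D(P\|\hat p)\ge2(\epsilon-g^2)^2$. For $\mathcal C_\lambda$, fix $0<a<a^*$. The variational formula for the divergence and the convexity of $y^{1+a}$ give

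$$aE_P\log\frac{\hat p}{p_0}\le D(P\|\hat p)+\log\int\hat p^{1+a}p_0^{-a}\le D(P\|\hat p)+O(g^2).$$

Therefore $\lambda\le D(P\|P_0)\le(1+1/a)D(P\|\hat p)+O(g^2)$. Since $a<a^*$ is arbitrary, the claim follows.

With (12), the claim proves the bound on $m$. It also shows that $D(P\|\hat p)\le3m$ for small $g$. Pinsker's inequality then gives $\mathrm{TV}(P,P_0)\le2\sqrt m$. Hence

$$|E_P[\xi^2]-E_0[\xi^2]|=O(B^2\sqrt m)=O(B^2\sqrt g)\,m/g,$$

and $B^2\sqrt g\to0$. ∎

**Lemma 4.2.** Let the score satisfy (11). Then, uniformly over both hypotheses, the algorithm has error probability at most $(1+e^\beta)^{-1}+o(1)$, and

$$g^2E[N]\le\frac{2V}L\,\beta\tanh(\beta/2)+o(1).$$

**Proof**: The two hypotheses are symmetric, so consider $H_1$. By passing to subsequences, it suffices to treat sequences of laws along which $m_l/g\to\bar m_l\in[\frac12,\infty]$ for every $l$.

Fix a node and drop its index. Considering the last downward step of $\widehat W$, and then its last upward step, gives

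$$\min_{0\le j\le k}\big[W_j+(k-j-1)\sqrt g\big]\le\widehat W_k\le\max_{0\le j\le k}\big[W_j-(k-j-1)\sqrt g\big].\tag{13}$$

Let $z=z_0g$ with $z_0=1/(8V)$. By (11), for small $g$,

$$Ee^{-z\xi}\le1-zm+z^2E[\xi^2]\le e^{-zm/2}.$$

By the supermartingale maximal inequality, $J=\sup_j(mj/2-W_j)$ satisfies $P(gJ>x)\le e^{-z_0x}$. If $\bar m=\infty$, every fixed $z_0$ eventually works, so $gJ\to0$ in probability. From (13),

$$\widehat W_k\ge k\min(m/2,\sqrt g)-J-\sqrt g,\qquad \min(m/2,\sqrt g)\ge g/5.\tag{14}$$

At the FC,

$$gF_k=g\sum_l\widehat W_{k,l}+\frac{g^{3/2}}b\sum_{j\le k}Z_j.$$

In the time scale $\tau=g^2k$, the noise term tends to zero in probability, uniformly on bounded intervals. Its fourth moment is $O(g^2\tau^2)$. With (14), this gives $P(g^2N>\tau)=O(\tau^{-2})$ uniformly. Hence $g^2N$ is uniformly integrable.

If $\bar m_l<\infty$, then (11) and the functional central limit theorem for triangular arrays [21] apply. They show that $gW_{\lfloor\tau/g^2\rfloor,l}$ converges to a Brownian motion with drift $\bar m_l$ and variance $V$. In this scale the slope in (13) is $g^{-1/2}\to\infty$. The limit has continuous paths, so (13) shows that $g\widehat W_{\lfloor\tau/g^2\rfloor,l}$ has the same limit.

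If some $\bar m_l=\infty$, then (14) makes that node's scaled statistic grow with unbounded slope, up to an error that vanishes in probability. The nodes with finite $\bar m_l$ have continuous limits starting at zero. So the error probability tends to zero, and $g^2N\to0$ in probability.

Otherwise $gF$ converges to a Brownian motion with variance $LV$ and drift $\rho L/2$, for some $\rho\ge1$. The time and side of its exit from $(-V\beta,V\beta)$ are almost surely continuous functions of the path. It exits at the bottom with probability $(1+e^{\rho\beta})^{-1}$. Its mean exit time is $(2V\beta/L)\tanh(\rho\beta/2)/\rho$. Both are largest at $\rho=1$, and uniform integrability completes the proof. ∎

## V. Asymptotic Results

The converse rests on one fact. A law whose entropy exceeds $H(P_0)$ by slightly more than $g$ can be imitated by alternatives, however many samples are taken.

Let $\psi$ be bounded, with $E_0[\psi]=0$ and $E_0[\psi\imath]>0$. For small $s>0$ put $r=p_0(1+s\psi)$. By (1) and a Taylor expansion,

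$$H(r)=H(P_0)+sE_0[\psi\imath]+O(s^2),\qquad D(r\|P_0)\sim D(P_0\|r)\sim\tfrac12s^2E_0[\psi^2].\tag{15}$$

Also define $\chi(y)=\frac12[(1+y)\log(1+y)+(1-y)\log(1-y)]=y^2/2+O(y^4)$.

**Lemma 5.1.** For $\mathcal C_\lambda$, assume $H(r)>H(P_0)+\omega\lambda$. For $\mathcal T_\epsilon$ with $\epsilon<1/2$, assume $H(r)\ge H(P_0)+\chi(2\epsilon)$ and $E_r|X|^2\le\sigma^2$. Then every bounded function $F$ of finitely many i.i.d. samples satisfies $E_r[F]\le\sup_PE_P[F]$, where $P$ ranges over the class.

**Proof**: Consider $\mathcal C_\lambda$ and fix $\omega'>\omega$. We first construct uniform laws $U_j$ and numbers $D_j\to\infty$ with

$$D(U_j\|P_0)\ge D_j,\qquad H(U_j)\ge-\omega'D_j.$$

If $a^*=\infty$, let $U_j$ be uniform on any set of volume $e^{-j}$. Then $D_j=j-\log\sup p_0$ works for large $j$.

If $a^*<\infty$, choose $a>a^*$ with $a/(1+a)\le\omega'$. The set $\{p_0\le e^{-j}\}$ has volume at least $e^{-aj}$ for infinitely many $j$. Otherwise $\int p_0^{-a'}$ would be finite for $a^*<a'<a$. For these $j$, let $U_j$ be uniform on a subset of volume $e^{-aj}$, and take $D_j=(1+a)j$.

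For $x>0$, put $P_j=(1-\pi_j)r+\pi_jU_j$ with $\pi_j=x/D_j$. Then $P_j\to r$ in total variation. Entropy is concave. The divergence of a mixture is at least the average divergence minus the entropy of the weights. Therefore

$$\liminf_jH(P_j)\ge H(r)-\omega'x,\qquad \liminf_jD(P_j\|P_0)\ge D(r\|P_0)+x.\tag{16}$$

Take $x=\lambda$ and $\omega'$ close to $\omega$. Since $D(r\|P_0)>0$, we get $P_j\in\mathcal C_\lambda$ for large $j$, which proves this case.

For $\mathcal T_\epsilon$ we use Lyapunov's convexity theorem [22]. Given finitely many integrable functions and an integer $J$, it provides a partition of $\mathcal X$ into $2J$ cells, each carrying the fraction $1/(2J)$ of every integral. Apply it to $r$, $r\log r$, $|x|^2r$ and $|(1\pm2\epsilon)r-p_0|$.

Pair the cells. In each pair, multiply $r$ by $1+2\epsilon$ on one cell, chosen by an independent fair coin, and by $1-2\epsilon$ on the other. Every resulting density has the power of $r$ and entropy $H(r)-\chi(2\epsilon)$. Its total variation distance from $P_0$ is

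$$\frac14\int\big(|(1+2\epsilon)r-p_0|+|(1-2\epsilon)r-p_0|\big)\ge\epsilon.$$

So it lies in $\mathcal T_\epsilon$. Averaged over the coins, the density of $n$ samples equals $r^{\otimes n}$ wherever the samples fall in distinct pairs. This event has probability at least $1-n^2/J$. Let $J\to\infty$. ∎

**Theorem 5.2.** Suppose $\omega=0$. For every $\lambda>0$, every test against $\mathcal C_\lambda$ that stops almost surely under $H_0$ has $P_{FA}+P_{MD}\ge1$.

**Proof**: By (15), Lemma 5.1 applies for all small $s$. So when every node has law $r$, the probability of deciding $H_0$ by time $k$ is at most $P_{MD}$. Let $s\to0$ and then $k\to\infty$. ∎

**Theorem 5.3.** Fix $L$ and $0<\delta<1/2$. Consider $\mathcal C_\lambda$ with $\omega>0$, or $\mathcal T_\epsilon$. Put

$$N^*=\frac{2V}{Lg^2}\,(1-2\delta)\log\frac{1-\delta}\delta .$$

As $g\to0$, the following hold.

a) Every $\delta$-correct test, even one that sees all the observations, has $E_i[N]\ge(1-o(1))N^*$ for $i=0,1$.

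b) For a suitable $\beta=\log\frac{1-\delta}\delta+o(1)$, the algorithm of Section II is $\delta$-correct and has $E_i[N]\le(1+o(1))N^*$ for $i=0,1$.

**Proof**: a) Take $s=(g+g^{3/2})/E_0[\psi\imath]$. By (15), Lemma 5.1 applies for small $g$. Apply it to the indicator of deciding $H_0$ by time $k$ and to $\min(N,k)$, and let $k\to\infty$. When every node has law $r$, the test then decides $H_0$ with probability at most $\delta$, and $E_r[N]\le E_1[N]$.

By Wald's lower bound for two simple hypotheses [4], both $L\,D(P_0\|r)E_0[N]$ and $L\,D(r\|P_0)E_r[N]$ are at least $(1-2\delta)\log\frac{1-\delta}\delta$. By (15), both divergences are asymptotic to

$$\frac{g^2E_0[\psi^2]}{2(E_0[\psi\imath])^2}.$$

Let $\psi$ run through centred truncations of $\imath$. Then $E_0[\psi^2]/(E_0[\psi\imath])^2\to1/V$, which gives the claim.

b) Fix $\beta>\beta_0=\log\frac{1-\delta}\delta$. By Lemmas 4.1 and 4.2, the algorithm is $\delta$-correct for small $g$. Let $\beta$ decrease to $\beta_0$ slowly enough as $g\to0$, and note that $\tanh(\beta_0/2)=1-2\delta$. ∎

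Thus, at low SNR, binary signalling and FC noise cost nothing to first order.

## VI. Examples

Two simple bounds help in applying Theorem 3.3. If $t\max(1,\max_i\imath_i^2)\le V$, then the law $p(1+\sqrt{t/V}\,\imath)$ and (3) give

$$\sqrt{Vt}\le\Gamma\le3\sqrt{Vt}.$$

If $n^2p_1\le1$, then $\Lambda\ge\log2$. Indeed, either $\theta\le t$, or $t/\theta\ge R(t)\ge\log2$. In the next two examples, the constants implied by $\asymp$ may depend on the quantities held fixed.

*Quantized observations.* Fix $\delta$. Suppose that $Kp_i$ lies between two positive constants and that $V$ is bounded away from zero. Then $\Gamma\asymp n^{-1/2}$. Also $\Lambda\asymp\sqrt K/n$ for $n\ge\sqrt K$, and $\Lambda$ is bounded away from zero for smaller $n$. Hence

$$\lambda^*\asymp\min\big(n^{-1/2},\ \sqrt K/n\big).$$

A random walk is therefore optimal until the sample size reaches the order of the number of quantizer cells. This is consistent with the advantage over the universal coding test seen in the simulations of [1].

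*Many sub-bands.* Let $P_0$ be the law of $d$ independent bits with a fixed bias in $(0,1/2)$. For $n$ between a large multiple of $du$ and the exponentially large number $p_1^{-1/2}$, we get $\lambda^*\asymp\sqrt{du/n}$. Without the entropy constraint, the least detectable divergence stays above a constant throughout this range.

*The noise laws of [1].* The Gaussian, lognormal and Pareto laws have supports of infinite volume, so $\omega=0$ and Theorem 5.2 applies. This does not conflict with the error bounds of [1], whose exponent depends on the alternative.

Theorem 5.3 covers all three laws with the class $\mathcal T_\epsilon$. The varentropy is $1/2$ for the Gaussian, $7/2$ for the lognormal with log-variance $3$, and $1.21$ for the Pareto law with shape $10$. For Gaussian noise, (2) is a clipped energy detector and

$$N^*=\frac{1-2\delta}{4L\epsilon^4}\log\frac{1-\delta}\delta.$$

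*A density that vanishes at an endpoint.* For $p_0(x)=2x$ on $(0,1)$, we have $a^*=1$, $\omega=1/2$ and $V=1/4$. By (1), every alternative raises the mean of $-\log p_0$ by at least $\lambda$. Half of this rise can be carried by observations too rare to be seen. The minimax delay is therefore four times what the drift alone would suggest.

## VII. Further Generalizations

Reference [1] also poses a problem with an uncertain null. Fix $0\le\gamma<1$. Under $H_0$, each node has a law with $D(P\|P_0)\le\gamma\lambda$. Let $h_\gamma$ be the largest entropy of such a law. Under $H_1$, each node has a law with $D(P\|P_0)\ge\lambda$ and $H(P)>h_\gamma$. Now $P_{FA}$ and $E_0[N]$ are also suprema.

In [1] the offset of the score is tuned within a Gaussian family. The next result gives the optimal offset for the full nonparametric classes.

**Theorem 7.1.** Suppose that $p_0$ is also bounded away from zero on $\mathcal X$. Then both parts of Theorem 5.3 hold for this problem, with $g=(1-\gamma)\lambda$ and the score

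$$\xi(x)=-\log p_0(x)-h_\gamma-(1+\gamma)\lambda/2.$$

**Proof**: The score is uniformly bounded, and (1) gives $m\ge g/2$ under both hypotheses. Under both we also have $D(P\|P_0)\le m+\lambda=O(m)$. Pinsker's inequality yields (11), so Lemma 4.2 gives part b).

For part a), let $r_s$ be the density proportional to $p_0^{1-s}$, and put $M(s)=E_{r_s}[\imath]$. Then $M'(0)=V$ and $\frac d{ds}D(r_s\|P_0)=sM'(s)$. Choose $s_0\ge0$ with $D(r_{s_0}\|P_0)=\gamma\lambda$, so that $s_0\to0$. By (1),

$$D(P\|r_s)=(1-s)D(P\|P_0)-sH(P)+\text{const}.$$

The left side is least at $P=r_s$. Hence $H(r_{s_0})=h_\gamma$ for small $\lambda$; when $\gamma=0$ this is immediate.

Choose $s_1$ with $M(s_1)=M(s_0)+g+g^{3/2}$. Then $s_1-s_0\sim g/V$ and $D(r_{s_1}\|P_0)=\gamma\lambda+o(\lambda)$. By (1),

$$0<\lambda-D(r_{s_1}\|P_0)<H(r_{s_1})-h_\gamma.$$

Here $\omega=1$. Apply (16) to $r=r_{s_1}$, with $x$ strictly between these two positive numbers and $\omega'$ close to $1$. This shows that $r_{s_1}$ is a total variation limit of alternatives.

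Both divergences between the null law $r_{s_0}$ and $r_{s_1}$ are asymptotic to $V(s_1-s_0)^2/2\sim g^2/(2V)$. Wald's bound finishes the proof as before. ∎

## VIII. Conclusions

On a finite alphabet, the better of a random walk and a test using repeated letters is minimax optimal for the problem of [1], up to universal constants, for every null. For bounded densities, the exact low-SNR delay is set by the varentropy and the index $\omega$, and a noisy MAC does not increase it.

Two limitations remain. The finite alphabet theorem concerns a single node and does not give the best constant. The exact constants for densities hold with $L$ and $\delta$ fixed as the gap tends to zero.
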